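# Fair Ranking with Many Continuous Sensitive Attributes: Tight Parity Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking satisfies Continuous Pairwise Parity (CPP) when its Kendall correlation with a protected attribute is small. Ferrara, Vitale, Miyauchi and Bonchi computed the closest such ranking for one attribute and left the case of several attributes open. We address both feasibility and optimization for $k$ attributes. We prove that some ranking always balances the concordant and discordant pairs of all $k$ attributes to within $O(k^{3/2})$ pairs, whatever the number $n$ of items, and that this bound is tight. An algorithm using $O(k^2n^2)$ operations attains it up to a factor $O(\log^2 k)$. For fixed $k$ and fixed positive tolerances, we find in near-linear time a ranking that meets every constraint and has normalized Kemeny distance $(1+\varepsilon)\mathrm{OPT}+O(1/n)$. If the attributes are not collinear, a polynomial-time version covers zero tolerance, up to $O(k^{3/2})$ pairs. Hardness results show that the factor $1+\varepsilon$, the term $1/n$ and the non-collinearity condition are all needed. We also obtain approximation schemes for the score-weighted distance and for Kemeny aggregation under pairwise parity.

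## 1 Introduction

Rankings of applicants, borrowers or patients are usually audited against several protected attributes. Age, income and health may all matter at once, and each is continuous. Ferrara et al. [11] proposed to avoid binning such an attribute by bounding its Kendall correlation with the ranking. Their Fair Bubble Sort (FBS) finds the fair ranking closest to a score-based ranking in unweighted Kemeny distance. It works because an unfair ranking always has an adjacent swap that makes it fairer.

With two attributes this argument fails, since a swap that helps one attribute can hurt the other. The extension to several attributes is posed as an open problem in [11]. It is not even clear that the constraints are compatible. A random ranking leaves an imbalance of order $n^{3/2}$ pairs, and correcting the attributes one at a time can undo earlier corrections.

In this paper, we determine how fair a ranking can be to $k$ attributes at once, and how well the closest fair ranking can be approximated.

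**Paper Contributions.**

1. We prove that the worst-case unavoidable imbalance for $k$ attributes is $\Theta(k^{3/2})$ pairs, independently of $n\ge k$ (Theorem 1). Thus all $k$ Kendall correlations can be made $O(k^{3/2}/n^2)$.
2. We give **Two-Ended Insertion**, which reaches imbalance $O(k^{3/2}\log^2 (2k))$ in time polynomial in both $n$ and $k$ (Theorem 2).
3. For fixed $k$, we approximate the whole trade-off between distance and the $k$ correlations in near-linear time, with error *relative* to the distance (Theorem 3). A repair step then restores the constraints, at total cost $(1+\varepsilon)\mathrm{OPT}+O(1/n)$ (Theorem 4).
4. We derive a $(1+\varepsilon)$-approximation for Kemeny aggregation under pairwise statistical parity (Corollary 1), and an additive scheme for the score-weighted distance (Theorem 5).
5. We show that the form of the guarantees in Theorems 4 and 5 cannot be improved unless NP = RP (Theorem 6). In particular, exact optimization is NP-hard for two attributes.

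## 2 Related Work

**Fair Ranking.** Most algorithms with guarantees constrain the representation of discrete groups in prefixes of the ranking [7, 8]. Pairwise notions appear in [15, 17], and Kuhlman and Rundensteiner [15] introduced Kemeny aggregation under pairwise parity for two groups. Cachel et al. [6] extended it to several categorical attributes, using an integer program and heuristics. Generic reductions from aggregation to the closest fair ranking lose a constant factor [8]. The closest work to ours is [11].

**Approximation of Ordering Problems.** Additive error $\varepsilon n^2$ is classical for dense ordering problems [4, 12]. Such an error can far exceed the optimum, and it also affects the constraints. Unconstrained Kemeny aggregation has an approximation scheme [14], and is NP-hard for three voters by results of Peters [19] and Madarasi [16]. Our scheme uses the shifting technique [13], weak regularity [12] and approximate Pareto sets [18].

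**Discrepancy.** Our use of the Borsuk–Ulam theorem is modelled on necklace splitting [2], and our rounding uses partial coloring [20, 22]. Inserting each item at one end of the list is a classical device for acyclic subgraphs. The way we choose the ends is related to the Gram–Schmidt walk [5] and the self-balancing walk [3]. The determinant potential for leverage scores is used as in [9].

**Bridging the Gap.** Vector balancing gives errors that scale with the vectors, and here one item can affect $n-1$ pairs. We need an imbalance that does not grow with $n$, and an optimization error that shrinks with the optimum. We know of no earlier guarantee of either kind for several pairwise parity constraints.

## 3 Preliminaries

Let $U=[n]$ with $n\ge2$, and let $N=\binom n2$. A ranking is a bijection $r:U\to[n]$. Each item has a score $s(u)$ and real attributes $a_1(u),\dots,a_k(u)$, with ties allowed. The ranking $r_s$ sorts the items by decreasing score.

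**Kemeny distance.** Let $K(r,r')$ count the pairs that $r$ and $r'$ order differently. The distance $d(r,r')$ is the total weight of these pairs. In the *unweighted* case each pair weighs $1/N$. In the *weighted* case $\{u,v\}$ weighs $|s(u)-s(v)|/W$, where $W>0$ makes the weights sum to 1. In both cases no pair weighs more than $1/(n-1)$, by the triangle inequality.

**Continuous Pairwise Parity.** A *kernel* is an antisymmetric function $U^2\to[-1,1]$. Attribute $a_j$ has the kernel $\alpha_j(u,v)=\operatorname{sgn}(a_j(v)-a_j(u))$. Write $\alpha=(\alpha_1,\dots,\alpha_k)$ and define the *imbalance*
$$D(r)=\sum_{r(u)<r(v)}\alpha(u,v)\in\mathbb R^k .$$
Then $D_j(r)/N$ is the Kendall correlation of $r$ with $a_j$. Given thresholds $\psi_j\in[0,1]$, put $\Delta_j=(1-\psi_j)N$.

**Problem 1.** Minimize $d(r_s,r)$ subject to $|D_j(r)|\le\Delta_j$ for all $j\in[k]$.

We write OPT for the optimum of a feasible instance. Throughout, $\beta=C_0k^{3/2}$, where $C_0$ is the absolute constant of Lemma 1. A ranking is **$\beta$-feasible** if $|D_j(r)|\le\max(\Delta_j,\beta)$ for all $j$. This is exact feasibility when all $\Delta_j\ge\beta$, for instance when $k$ and $\psi_j<1$ are fixed and $n$ exceeds a constant.

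**Margin.** Let $\rho(u)=\sum_v\alpha(u,v)$. The *margin* of an instance is
$$\min_{\|\theta\|_1=1}\Big[\sum_j|\theta_j|(1-\psi_j)+\frac1{2N}\sum_u|\langle\theta,\rho(u)\rangle|\Big].$$
It is bounded below in two natural situations.

- If all $\psi_j\le1-\sigma$, the margin is at least $\sigma$, for arbitrary attributes.
- If the attributes have no ties and their Spearman correlation matrix has least eigenvalue $\lambda$, the margin is at least $\lambda/(3k)$, for arbitrary thresholds. Indeed, $\rho_j$ is then a multiple of the centered rank vector, so $\sum_u\langle\theta,\rho(u)\rangle^2\ge \lambda n(n^2-1)/(3k)$, while $|\langle\theta,\rho(u)\rangle|\le n-1$.

**Remark.** The upper bounds in Sections 5 and 6 hold for arbitrary rational kernels, except where a statement mentions attributes. Running times count arithmetic operations. Randomized algorithms always return a correct answer, and their times are expectations. The letter $f$ denotes computable functions.

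## 4 Method

**Reaching parity.** Insert the items in some order $u_1,\dots,u_n$, each at the top ($z_t=1$) or the bottom ($z_t=-1$) of the current list. The result has
$$D(r)=\sum_tz_tx_t,\qquad x_t=\sum_{i<t}\alpha(u_t,u_i).$$
The vectors $x_t$ can have entries of order $n$. Algorithm 1 chooses the order so that each vector is small compared with the earlier vectors taken together. It then chooses the signs backwards, so that earlier vectors absorb the rounding errors of later ones.

Let $\Lambda$ be the least integer $\ge24$ with $34k^3\Lambda^6e^{-\Lambda/4}\le1/4$, so that $\Lambda=O(\log 2k)$. Let $E=400(k\Lambda)^{3/2}$.

> **Algorithm 1: Two-Ended Insertion**
>
> 1. Set $\Sigma_0=E^2I$, and $x(v)=0\in\mathbb R^k$ for every item $v$.
> 2. For $t=1,\dots,n$:
>    - let $u_t$ be an unchosen item maximizing $x(v)^\top\Sigma_{t-1}^{-1}x(v)$, and let $\lambda_t$ be this maximum;
>    - set $x_t=x(u_t)$ and $\Sigma_t=\Sigma_{t-1}+x_tx_t^\top$;
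>    - add $\alpha(v,u_t)$ to $x(v)$ for every unchosen $v$.
> 3. Set $S_n=0$. For $t=n,\dots,1$:
>    - let $\mu_t=-x_t^\top\Sigma_t^{-1}S_t$, and restart line 3 if $|\mu_t|>1$;
>    - draw $z_t\in\{\pm1\}$ with mean $\mu_t$, and set $S_{t-1}=S_t+z_tx_t$.
> 4. If $\|S_0\|_\infty>2E\sqrt{\ln 8k}$, restart line 3. Otherwise return the ranking given by the $u_t$ and $z_t$.

**Staying close to the scores.** We describe a ranking by the displacement of each item. Moves of very different lengths barely interact, so the problem splits into nearly independent pieces. Combining the pieces gives a short list of rankings that approximates every possible trade-off. The remaining *violation*
$$\nu(r)=\max_j\,(|D_j(r)|-\Delta_j)_+/N$$
is removed by relocating a small random set of items.

> **Algorithm 2: List and Repair** (margin at least $\sigma$; $C$ is the constant of Lemma 3)
>
> 1. Let $\alpha_0(u,v)=\operatorname{sgn}(r_s(v)-r_s(u))$.
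> 2. Compute the list of Theorem 3 around $r_s$ for $\alpha_0,\dots,\alpha_k$, with accuracy $\varepsilon'=\varepsilon/(1+C/\sigma^2)$.
> 3. Select the member $r$ minimizing $d(r_s,r)+C\nu(r)/\sigma^2$.
> 4. Repair $r$ by Lemma 3 and return the result.

## 5 Optimal Imbalance for Any Number of Attributes

The existence proof builds on a continuous substitute for $D$. A ranking *sorts* a key vector $y\in\mathbb R^n$ if it lists the items by non-decreasing key. Call $y$ *tame* if it has at least $n-k$ distinct coordinates. A *shuffle* of a ranking cuts it into at least $n-k$ consecutive blocks and permutes each block. A shuffle inverts at most $k^2$ pairs. It is a product of at most $k$ transpositions, so a ranking has at most $n^{2k}$ shuffles.

**Lemma 1 (Continuous imbalance).** There is an absolute constant $C_0$ with the following property. For every compact set $Y$ of tame vectors there is a continuous odd map $\Phi:\mathbb R^n\to\mathbb R^k$ such that, for $y\in Y$, every ranking that sorts $y$ has a shuffle $r$ with $\|D(r)-\Phi(y)\|_\infty\le C_0k^{3/2}$.

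**Theorem 1 (Tight bound on the imbalance).** For any $k$ kernels, some ranking has $\|D(r)\|_\infty\le C_0k^{3/2}$, and one can be found in time $n^{O(k)}$. For all $n\ge k\ge4$, there are $k$ attributes without ties for which every ranking has $\|D(r)\|_\infty\ge k^{3/2}/64$.

Algorithm 1 avoids topology. Its analysis rests on two bounds, neither of which involves $n$.

**Lemma 2 (Small leverage).** In Algorithm 1, $\lambda_t\le1/\Lambda$ for all $t$, and $\sum_t\lambda_t^6\le17k^3$.

**Theorem 2 (Parity in polynomial time).** Algorithm 1 runs in time $O(k^2n^2)$ and returns a ranking with $\|D(r)\|_\infty=O(k^{3/2}\log^2(2k))$.

The proofs are in Appendix A.

## 6 Approximation Scheme for the Unweighted Problem

The scheme combines two results: a list that approximates every ranking, and a repair whose cost is linear in the violation.

**Theorem 3 (The whole trade-off).** Given $k$ kernels, a ranking $\pi$ and $\varepsilon>0$, one can compute a list of $f(k,\varepsilon)(\log n)^{O(k)}$ rankings such that, for every ranking $r^*$, some member $r$ satisfies
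$$\|D(r)-D(r^*)\|_\infty\le\varepsilon K(\pi,r^*).$$
The algorithm is deterministic. It takes time $f(k,\varepsilon)\,n(\log n)^{O(k)}$ for attributes, and an extra factor $n^{O(1)}$ for general kernels.

**Lemma 3 (Repair).** Suppose the margin is at least $\sigma\in(0,1]$, and let $d$ be either distance. From any ranking $r$ one can compute, in time $n^{O(k)}$, a $\beta$-feasible ranking $r'$ with
$$d(r,r')\le C\Big(\frac{\nu(r)}{\sigma^2}+\frac{k^2}{\sigma^4n}\Big),$$
where $C$ is an absolute constant. For attributes with all $\psi_j\le1-\sigma$, time $f(k,\sigma)\,n\log n$ suffices.

**Theorem 4 (Closest fair ranking).** On a feasible unweighted instance with margin at least $\sigma\in(0,1]$, Algorithm 2 returns a $\beta$-feasible ranking $r$ with
$$d(r_s,r)\le(1+\varepsilon)\,\mathrm{OPT}+\frac{Ck^2}{\sigma^4n}$$
in time $f(k,\varepsilon,\sigma)\,n^{O(k)}$. For attributes with all $\psi_j\le1-\sigma$, the time is $f(k,\varepsilon,\sigma)\,n(\log n)^{O(k)}$.

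The additive term is the cost of moving a constant number of items across the list. The argument also applies when $r_s$ is replaced by many voters.

**Corollary 1 (Fair aggregation).** Replace the objective by the average unweighted distance to rankings $\pi_1,\dots,\pi_m$. The guarantee of Theorem 4 then holds in time $f(k,\varepsilon,\sigma)\,n^{O(k)}m^{O(1)}$. For one attribute and any feasible threshold, an exactly feasible ranking of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic time $f(\varepsilon)(nm)^{O(1)}$.

With a binary attribute, the last statement is an approximation scheme for the problem of [15]. The proofs are in Appendix B.

## 7 Approximation Bound for the Weighted Problem

Score gaps can make the optimum exponentially small, and Theorem 6(c) below rules out a multiplicative guarantee. An additive guarantee holds for arbitrary scores.

**Theorem 5 (Weighted distance).** For $k$ attributes, on a feasible weighted instance with margin at least $\sigma\in(0,1]$, a $\beta$-feasible ranking with $d(r_s,r)\le\mathrm{OPT}+\varepsilon$ can be found in time $n^{f(k,\varepsilon,\sigma)}$.

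The proof is in Appendix C.

## 8 Hardness

An *$(A,B)$-algorithm* runs in polynomial time and, on feasible instances, returns a $\beta$-feasible ranking at distance at most $A\cdot\mathrm{OPT}+B$.

**Theorem 6 (Limits of approximation).** Fix $\eta\in(0,1)$. Unless NP = RP, no $(A,B)$-algorithm exists in any of the following cases.

| | attributes | distance | thresholds | $A$ | $B$ |
|---|---|---|---|---|---|
| (a) | 2 | unweighted | $\psi_j\le8/9$ | $1$ | $n^{-\eta}$ |
| (b) | 3 | unweighted | $\psi_j\le1/5$ | $n^{1-\eta}$ | $1/(30n)$ |
| (c) | 3 | weighted | $\psi_j\le1/5$ | $2^n$ | $n^{-\eta}$ |
| (d) | 6 | unweighted | $\psi_j=1$ | $n^{1-\eta}$ | $n^{-\eta}$ |

In Theorem 4, the factor $1+\varepsilon$ is therefore needed by (a), the order $1/n$ is optimal by (b), and the margin assumption cannot be dropped by (d). The proof is in Appendix D.

## 9 Conclusions

Pairwise parity constraints for $k$ continuous attributes are always compatible up to $O(k^{3/2})$ pairs. This bound is tight, and it can nearly be attained in polynomial time for any $k$. For fixed $k$ and margin, the closest fair ranking can be approximated within $(1+\varepsilon)\mathrm{OPT}+O(1/n)$, and neither loss can be removed.

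**Limitations.** (i) The functions $f$ grow very quickly, and we report no experiments. (ii) A factor $\log^2k$ separates Theorems 1 and 2. (iii) Tolerances $\Delta_j<\beta$ are relaxed to $\beta$, even when they can be met exactly. (iv) We do not know whether the additive term is needed for two attributes. (v) The reductions for Theorem 6(a) and (d) use tied attribute values.

# Technical Appendix

## A Proofs of Section 5

We use two facts about the standard Gaussian measure $\gamma$ on $\mathbb R^l$.

- *Gaussian correlation* [21]. For closed symmetric convex sets, $\gamma(\bigcap_j\mathcal K_j)\ge\prod_j\gamma(\mathcal K_j)$.
- *Partial coloring* [20, Theorem 6]. There is an absolute constant $c$ such that, for every symmetric convex $\mathcal K$ with $\gamma(\mathcal K)\ge e^{-l}$ and every $\bar x\in[-1,1]^l$, some point of $(\bar x+c\mathcal K)\cap[-1,1]^l$ has at least $l/2$ coordinates equal to $\pm1$.

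### A.1 Proof of Lemma 1

By compactness there is $h>0$ such that, for each $y\in Y$, at most $k$ of the $n-1$ gaps between consecutive sorted keys are at most $2h$. The grids $G_u=h\mathbb Z\pm uh/(2n+1)$, for $u\in[n]$, are pairwise disjoint and symmetric about 0.

Round each $y_u$ independently to an endpoint of an interval of $G_u$ containing it, preserving its mean. The rounded keys are distinct. Let $\Phi(y)$ be the expected imbalance of the ranking that sorts them. The rounding probabilities are continuous in $y$, so $\Phi$ is continuous. Reversing a ranking negates $D$, so $\Phi$ is odd.

Fix $y\in Y$ and a ranking that sorts it. Cut this ranking at all gaps larger than $2h$. Rounding moves each key by at most $h$, so it only permutes these blocks, and every outcome is a shuffle.

The blocks of size at least two contain $m\le2k$ items. Encode their rounding choices by $x\in\{\pm1\}^m$, with mean $\bar x$. Then $D_j$ is a constant plus at most one term per pair of these items. Each term depends on two variables and is bounded by 1. So the multilinear extension $P_j$ of $D_j$ is quadratic, and $\Phi_j(y)=P_j(\bar x)$. Its gradient $g_j$ at $\bar x$ has entries bounded by $m$, and its Hessian $A_j$ has entries bounded by 1.

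Let $B_j$ consist of the row $g_j^\top$ and the rows of $\sqrt mA_j$. Its columns have squared norm at most $2m^2$. For $z=x-\bar x$ we have $\|z\|_2\le2\sqrt m$, and hence
$$|P_j(x)-P_j(\bar x)|\le|g_j^\top z|+\sqrt m\|A_jz\|_2\le\sqrt2\,\|B_jz\|_2 .$$

We round $\bar x$ in stages. Suppose $l\le2k$ coordinates are still fractional, and let $Z$ be standard Gaussian on them. Then $\mathbb E\|B_jZ\|_2^4\le3(2m^2l)^2$. By Markov's inequality,
$$\mathcal K_j=\{z\in\mathbb R^l:\|B_jz\|_2\le m(48kl)^{1/4}\}$$
has measure at least $1-l/(4k)$. By Gaussian correlation, $\bigcap_j\mathcal K_j$ has measure at least $(1-l/(4k))^k\ge e^{-l/2}$.

Partial coloring now fixes half of the fractional coordinates by a step $z$ with $\|B_jz\|_2=O(m(kl)^{1/4})$ for all $j$. These bounds decrease geometrically over the stages. Their sum is $O(m(km)^{1/4})=O(k^{3/2})$. ∎

### A.2 Proof of Theorem 1

*Generic points.* Call points $p_u\in\mathbb R^{k+1}$, for $u\in U$, *generic* if the differences $p_u-p_v$ along any forest with $k+1$ edges are linearly independent. For generic points and $\theta\ne0$, the keys $y_u(\theta)=\langle\theta,p_u\rangle$ are tame. Otherwise the tied items would span such a forest, with all its differences orthogonal to $\theta$.

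Differences along a forest can be prescribed freely, so genericity asks that $n^{O(k)}$ nonzero polynomials do not vanish. An arbitrarily small random perturbation on a fine rational grid achieves this with probability at least $1/2$, and the outcome can be checked in time $n^{O(k)}$.

The hyperplanes $\langle\theta,p_u-p_v\rangle=0$ cut $\mathbb R^{k+1}$ into $n^{O(k)}$ faces, which can be enumerated by linear programming. We list one sorting ranking per face, together with all its shuffles, and call these the *candidates*. This takes time $n^{O(k)}$.

*Upper bound.* Take generic points and apply Lemma 1 to $Y=\{y(\theta):\|\theta\|_2=1\}$. The map $\theta\mapsto\Phi(y(\theta))$ from the $k$-sphere to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. Some candidate therefore has $\|D\|_\infty\le\beta$.

*Lower bound.* Let $m$ be the largest power of two with $2m\le k$, so $m\ge2$ and $m>k/4$. Let $h_1=\mathbf 1,h_2,\dots,h_m$ be the rows of a Hadamard matrix whose columns are indexed by a set $B$ of $m$ items. Let attribute $i$ equal $h_i$ on $B$ and 2 elsewhere.

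Fix a ranking. For $v\in B$, let $c(v)$ be the number of items of $B$ above $v$ minus the number below. Then $\|c\|_2^2=(m^3-m)/3\ge m^3/4$. Inside $B$ the $i$th kernel is $(h_i(v)-h_i(u))/2$, and on all other pairs the kernels agree. Hence $D_i-D_1=\langle h_i,c\rangle/2$, and
$$\sum_i(D_i-D_1)^2=m\|c\|_2^2/4\ge m^4/16 .$$
So some $|D_i|$ is at least $m^{3/2}/8\ge k^{3/2}/64$.

Finally, replace each attribute by two copies that break its ties in opposite ways. The original kernel is the average of the two, so the bound survives. Repeat attributes until there are $k$. ∎

### A.3 Proof of Lemma 2

Put $\|x\|_t^2=x^\top\Sigma_{t-1}^{-1}x$, which is non-increasing in $t$. In each of these norms, an update changes $x(v)$ by at most $\xi=\sqrt k/E$. Hence $\sqrt{\lambda_{t+1}}\le\sqrt{\lambda_t}+\xi$, and $\|x_i\|_b\le\sqrt{\lambda_b}+(i-b)\xi$ for $i\ge b$.

We have $\det\Sigma_i=(1+\lambda_i)\det\Sigma_{i-1}$. The AM–GM inequality for the eigenvalues of $\Sigma_{b-1}^{-1}\Sigma_{b+T-1}$ therefore gives
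$$\sum_{i=b}^{b+T-1}\ln(1+\lambda_i)\le k\ln\Big(1+\frac Tk\big(\sqrt{\lambda_b}+T\xi\big)^2\Big).\tag{1}$$

*First claim.* Let $\delta=1/\Lambda$ and $T=100k\Lambda$, so that $\xi=\sqrt\delta/(4T)$. Suppose $\lambda_t>\delta$. Let $b-1$ be the last index before $t$ with $\lambda_{b-1}\le\delta/4$; it exists because $\lambda_1=0$. Then $t-b+1>2T$ and $\sqrt{\lambda_b}+T\xi\le\sqrt\delta$. The left side of (1) is at least $T\delta/8=12.5k$, while the right side is at most $k\ln101$. This is a contradiction.

*Second claim.* Let $\theta_t=\Sigma_{t-1}^{-1}x_t$. The Sherman–Morrison formula and $\lambda_t\le1$ give
$$\theta_t\theta_t^\top=(1+\lambda_t)(\Sigma_{t-1}^{-1}-\Sigma_t^{-1}),\qquad\text{so}\qquad\sum_{i>t}\theta_i\theta_i^\top\preceq2\Sigma_t^{-1}.\tag{2}$$

Fix $t$ with $\lambda=\lambda_t>0$, and now let $T=\lceil\lambda/(2\sqrt k\|\theta_t\|_2)\rceil$. Consider a step $i$ with $t-T<i\le t$, and let $x$ be the value of $x(u_t)$ at its start. Since $\langle\theta_t,x_t\rangle=\lambda$ and $\|x-x_t\|_2\le(T-1)\sqrt k$, we have $\langle\theta_t,x\rangle\ge\lambda/2$. In particular $i\ne1$, so there are $T$ such steps. By Cauchy–Schwarz,
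$$\lambda^2/4\le(\theta_t^\top\Sigma_{i-1}\theta_t)\,\|x\|_i^2\le\lambda\lambda_i .$$
Thus $\lambda_i\ge\lambda/4$ at each of these steps, and (1) gives
$$T\lambda/8\le k\ln\big(1+T(1+T)^2\big)\le3k\sqrt T .$$
So $T\le(24k/\lambda)^2$, and therefore $\|\theta_t\|_2\ge\lambda/(2\sqrt kT)\ge\lambda^3/(1152k^{5/2})$.

Taking traces in (2) with $t=0$ gives $\sum_t\|\theta_t\|_2^2\le2k/E^2$. Hence $\sum_t\lambda_t^6\le2\cdot1152^2k^6/E^2\le17k^3$. ∎

### A.4 Proof of Theorem 2

Line 2 costs $O(k^2n^2)$ with rank-one updates of the inverses, and a pass of line 3 costs $O(k^2n)$. Since $D(r)=S_0$, it suffices to show that a pass succeeds with probability at least $1/2$.

Put $\Theta_t=\Sigma_t^{-1}S_t$. Then $S_{t-1}=\Sigma_{t-1}\Theta_t+(z_t-\mu_t)x_t$, so
$$\Theta_{t-1}=\Theta_t+(z_t-\mu_t)\theta_t .$$
Freeze this process at the first $t$ with $|\mu_t|>1$. It is then a martingale in decreasing $t$, and the vectors $\theta_t$ are deterministic. For any fixed vector $w\neq0$, the Azuma–Hoeffding inequality and (2) give
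$$\Pr\big[|\langle w,\Theta_t\rangle|>\tau\big]\le2\exp\Big(-\frac{\tau^2}{4\,w^\top\Sigma_t^{-1}w}\Big).$$

Take $w=x_t$ and $\tau=1$, ignoring the steps with $x_t=0$. The pass is interrupted with probability at most
$$\sum_t2e^{-1/(4\lambda_t)}\le34k^3\max_{x\ge\Lambda}x^6e^{-x/4}\le1/4,$$
by Lemma 2.

Now take $t=0$, $w=E^2e_j$ and $\tau=2E\sqrt{\ln8k}$. A union bound over $j$ shows that the pass is rejected at line 4 with probability at most $1/4$. ∎

## B Proofs of Section 6

### B.1 Proof of Theorem 3

We use *weak regularity* [12], made deterministic by [1]. For an $\omega\times\omega$ matrix $A$ with entries in $[-1,1]$, one can find in time $f(\eta)\omega^{O(1)}$ a partition of the indices into $2^{O(1/\eta^2)}$ classes and a matrix $\hat A$, constant on each pair of classes, such that $|\sum_{S\times T}(A-\hat A)|\le\eta\omega^2$ for all index sets $S,T$.

Relabel the items so that $\pi$ is the identity. A *plan* is a map $y:[n]\to[n]$, and $r_y$ sorts its keys, breaking ties by index. Item $u$ *moves* if $\ell_u=|y_u-u|$ is nonzero. For $u<v$ let $I_y(u,v)=\mathbf 1[y_u>y_v]$, and put
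$$\ell(y)=\sum_u\ell_u,\qquad F(y)=\sum_{u<v}\alpha(u,v)I_y(u,v),\qquad V(y)=(\ell(y),F(y)).$$
Then $D(r_y)=D(\pi)-2F(y)$. An inverted pair has $v-u<2\max(\ell_u,\ell_v)$, so $\|V(y)\|_\infty\le4\ell(y)$.

The ranking $r^*$ is itself a plan, of length $\ell^*\le2K(\pi,r^*)$ [10]. Fix an integer $Q\ge4$. We will approximate $F(r^*)$ within $O(\ell^*/Q)$, so that $Q=O(1+1/\varepsilon)$ suffices.

**Step 1: Bands and cells.** We run the construction for every $c,c'\in\{0,\dots,Q-1\}$. For $b\ge0$ put
$$H_b=Q^{c+bQ},\qquad L_b=Q^{1-Q}H_b,$$
so that $L_0\le1$ and $L_{b+1}=QH_b$. *Band* $b$ consists of the lengths in $[L_b,H_b)$. Its *cells* are the intervals obtained by cutting $[n]$ after each position congruent to $c'H_b$ modulo $QH_b$. We keep the bands with $L_b<n$. There are $O(n)$ cells, of total size $O(n\log n)$.

Call a move of $r^*$ *bad* if its length lies in no band, or if it leaves its cell in that band. The first event occurs for at most one $c$. Given $c$, the second occurs for at most one $c'$. So for some $(c,c')$ the bad moves have total length at most $2\ell^*/Q$.

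Cancel the bad moves one at a time, by resetting $y_u=u$. No key is ever used more than twice, so a cancellation changes at most $2(\ell_u+1)\le4\ell_u$ indicators. The resulting plan $y^*$ satisfies $\|F(y^*)-F(r^*)\|_\infty\le8\ell^*/Q$.

**Step 2: Cells are almost independent.** A *local plan* for a cell of band $b$ moves items only within that cell, by lengths in $[L_b/2,2H_b]$. Given a local plan $x^J$ for each cell $J$, their *combination* $y$ gives each item its move from the highest band in which it has one. We claim that
$$\Big\|F(y)-\sum_JF(x^J)\Big\|_\infty\le\frac{28}Q\sum_J\ell(x^J).\tag{3}$$

Within one band, $F$ is exactly additive. Add the bands in increasing order. Let $x$ be the plan of band $b\ge1$, with set of movers $M$. Let $z$ be the combination of the lower bands, and let $y$ combine $x$ and $z$. Moves of $z$ have length at most $h=2H_{b-1}$, and moves of $x$ have length at least $Qh/4$.

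On pairs avoiding $M$, we have $I_y=I_z$ and $I_x=0$. On pairs meeting $M$, there are two sources of error:

- $I_z=1$, which requires $|u-v|<2h$;
- $I_y\ne I_x$, which requires one item $u\in M$ and one item $v\notin M$ with $|v-x_u|\le h$.

Hence $\sum|I_y-I_x-I_z|\le7h|M|\le28\ell(x)/Q$. Summing over the bands proves (3).

**Step 3: A short menu for each cell.** Fix a cell of band $b$, with $\omega\le Q^QL_b$ items. Let $x$ consist of the band-$b$ moves of $y^*$ in this cell. If there are $m$ of them, then $m\omega\le Q^Q\ell(x)$. Without knowing $x$, we build a menu of local plans that contains some $x'$ with
$$\|V(x')-V(x)\|_\infty\le\ell(x)/Q.\tag{4}$$

*Anchors.* Let $q=7Q^{Q+1}$. Cut the cell into at most $q$ buckets of $\lceil\omega/q\rceil$ consecutive positions, the last possibly shorter. Replace the key of each mover by the first position of that key's bucket, its *anchor*. If $\omega\le q$, nothing changes. Otherwise each bucket holds at most $4\omega/q$ keys, because the movers had distinct keys. So $V$ changes by at most $4m\omega/q$.

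*Types.* Let $F(u\to p)$ be the value of the plan that moves only $u$, to key $p$. Put $A_j(u,v)=\alpha_j(u,v)\mathbf 1[u<v]$. Any plan $x$ with set of movers $M$ satisfies
$$F_j(x)=\sum_{u\in M}F_j(u\to x_u)+\sum_{u,v\in M}A_j(u,v)\kappa_{uv},\tag{5}$$
where $\kappa_{uv}=\mathbf 1[x_u>x_v]-\mathbf 1[x_u>v]-\mathbf 1[u>x_v]$, so $|\kappa_{uv}|\le2$.

Apply weak regularity to each $A_j$ on the cell, with $\eta=1/(36q^6)$. The *type* of an item $u$ records:

- its class in each of the $k$ partitions;
- the sign of $u-p$ for each anchor $p$;
- the integers $\lfloor qF_j(u\to p)/\omega\rfloor$ for all $j$ and all anchors $p$.

The *census* of an anchored plan counts its movers by type and anchor. It has $P\le f(k,Q)$ entries.

Consider two anchored plans with the same census and at most $m$ movers. Items of one type lie in one bucket, so the two lengths differ by at most $m\omega/q$. The same holds for the first sums in (5).

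For the second sums, group the movers by their signs and their anchor. There are at most $3q^2$ groups, and $\kappa$ is constant on each pair of groups. Replacing $A_j$ by $\hat A_j$ thus changes the sum by at most $18q^4\eta\omega^2$, and the result depends only on the census. Also, each sum has absolute value at most $m^2/2$, since $|\kappa_{uv}|\le1$ when $u<v$. So the second sums differ by at most
$$\min(36q^4\eta\omega^2,\,m^2)=\min(\omega^2/q^2,\,m^2)\le m\omega/q .$$
Altogether, the two values of $V$ differ by at most $2m\omega/q$.

*Rounding the census.* Let $2^i$ be the largest power of two not exceeding $\max(1,m/(Pq))$. Cancel moves to round each entry of the census down to a multiple of $2^i$. This cancels at most $m/q$ moves and changes $V$ by at most $m\omega/q$. The census now lies in $2^i\{0,\dots,2Pq\}^P$.

The menu contains one plan for each realizable census of this form with $2^i\le\omega$, omitting plans that are not local. It has size $f(k,Q)\log(2\omega)$. Let $x'$ be the plan built for our rounded census. Each of its move lengths is within $2\omega/q\le L_b/2$ of a move length of $x$, so $x'$ is local. Its total error is at most $7m\omega/q\le\ell(x)/Q$, which is (4).

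**Step 4: Merging the menus.** Place the cells at the leaves of a balanced binary tree of height at most $h=O(\log n)$, and let $\xi=1/(Qh)$. Each node stores selections of one menu entry per cell below it. A selection is represented by the sum of its vectors $V$, with pointers to its two parts.

At an internal node, form all sums of one selection from each child. Group them by $i=\lfloor\log_2\ell\rfloor$, where $\ell$ is the first coordinate, treating $\ell=0$ separately. Within each group keep one selection per box of a grid of side $\xi2^i$. Since $\|V\|_\infty\le4\ell$, only $(Q\log n)^{O(k)}$ selections remain.

Each trimming has error at most $\xi$ times the current length. By induction, every selection of length $\ell$ is represented at the root with error at most $((1+\xi)^h-1)\ell\le2\ell/Q$.

We output $r_y$ for the combination $y$ of every root selection. The plan $y^*$ is the combination of its own local plans. By (4), some root selection matches their total vector within $O(\ell^*/Q)$, and so has length $O(\ell^*)$. Applying (3) to both selections, and using Step 1, gives $\|F(y)-F(r^*)\|_\infty=O(\ell^*/Q)$.

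**Running time.** Step 4 takes time $f(k,Q)\,n(\log n)^{O(k)}$, and Step 3 takes time $f(k,Q)\,n^{O(1)}$.

For an attribute, Step 3 is faster. The entry $A_j(u,v)$ is determined by three linear orders: the index, and two opposite tie-breakings of $a_j$. Cut each order into blocks of size $\lceil\eta\omega/3\rceil$, and take the common refinement. Then $A_j$ is constant on any two classes that share no block. Setting $\hat A_j=0$ elsewhere changes at most $\eta\omega^2$ entries, so this partition is weakly regular. Range counting gives all values $F(u\to p)$, and inversion counting evaluates each menu entry. A cell therefore costs $f(k,Q)\,\omega(\log2\omega)^{O(1)}$. ∎

### B.2 Proof of Lemma 3

Write $\nu=\nu(r)$ and $n'=n-1$. For a large absolute constant $C_1$, let
$$t=\lceil C_1(\nu n/\sigma+k^2/\sigma^3)\rceil .$$
It suffices to achieve distance $O(t/(\sigma n))$. If $t>\sigma n'/20$, the ranking of Theorem 1 does so, because $d\le1$. Assume from now on that $t\le\sigma n'/20$.

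*Sampling.* Let $e(u)$ be the contribution to $D(r)$ of the pairs containing $u$, so $\sum_ue(u)=2D(r)$. Both $e(u)$ and $\rho(u)$ have entries bounded by $n'$. A uniformly random set $T$ of $t$ items has each of the following properties with probability at least $0.9$.

1. The pairs meeting $T$ have total weight at most $20t/n$.
2. $\|\sum_{u\in T}e(u)-\frac{2t}nD(r)\|_\infty\le\sigma tn'/8$.
3. For all $\|\theta\|_1=1$, $\ \sum_{u\in T}|\langle\theta,\rho(u)\rangle|\ge\frac tn\sum_{u\in U}|\langle\theta,\rho(u)\rangle|-\sigma tn'/8$.

The first is Markov's inequality. The others follow from Hoeffding's inequality for sampling without replacement. For the third, take a union bound over a $(\sigma/32)$-net of the $\ell_1$-sphere, of size at most $(96/\sigma)^k$.

Let $z\in\{\pm1\}^T$. Suppose a ranking $r''$ agrees with $r$ on $U\setminus T$ and, with at most $k$ exceptions, puts each $u\in T$ above all of $U\setminus T$ if $z_u=1$ and below it if $z_u=-1$. Then
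$$\Big\|D(r'')-\Big(1-\frac{2t}n\Big)D(r)-\sum_{u\in T}z_u\rho(u)\Big\|_\infty\le\frac{\sigma tn'}8+3t^2+2kn'.\tag{6}$$
Indeed, $D(r)+\sum_{u\in T}(z_u\rho(u)-e(u))$ counts every pair correctly, except for pairs inside $T$ and pairs containing an exceptional item. Property 2 then gives (6).

*A family of rankings.* Choose $p_u\in\mathbb R^k$ for $u\in T$, with $\|p_u-\rho(u)\|_\infty\le1$, such that any $k$ of them are linearly independent. From the inverses of these $k\times k$ matrices, compute $R\ge kN$ such that, whenever $\|\theta\|_1=R$, fewer than $k$ items have $|\langle\theta,p_u\rangle|\le n+1$.

On the ball $\|\theta\|_1\le R$, give $u\in T$ the key $-\langle\theta,p_u\rangle$, and give $u\notin T$ the key $r(u)$. These keys are inner products of $(\theta,1)$ with points of $\mathbb R^{k+1}$. Perturb those points to generic ones, as in A.2, changing every key on the ball by less than $1/4$. Call the new keys $y(\theta)$. They are tame, and any ranking that sorts them agrees with $r$ on $U\setminus T$.

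Take $\Phi$ from Lemma 1 for this family. Put $\Delta'_j=(\Delta_j-\beta)_+$ and
$$G_j(\theta)=\Phi_j(y(\theta))+\Delta_j'\cdot\max(-1,\min(1,\theta_j)).$$

*The map $G$ has a zero.* Let $\|\theta\|_1=R$ and $\hat\theta=\theta/R$, and let $r''$ sort $y(\theta)$. Then (6) applies with $z_u=\operatorname{sgn}\langle\theta,p_u\rangle$, taking $z_u=1$ in case of zero. We have four further estimates:

- $\|\Phi(y(\theta))-D(r'')\|_\infty\le\beta+2k^2$;
- $z_u\langle\hat\theta,\rho(u)\rangle\ge|\langle\hat\theta,\rho(u)\rangle|-2$ for $u\in T$;
- $\langle\hat\theta,D(r)\rangle\ge-\sum_j|\hat\theta_j|\Delta_j-\nu N$;
- the second term of $G$ has inner product at least $\sum_j|\hat\theta_j|\Delta_j-\beta-1$ with $\hat\theta$.

Combining these with (6) and property 3 gives
$$\langle\hat\theta,G(\theta)\rangle\ge\frac{2t}n\sum_j|\hat\theta_j|\Delta_j+\frac tn\sum_{u\in U}|\langle\hat\theta,\rho(u)\rangle|-\frac{\sigma tn'}4-5t^2-\nu N-O(k^2n').$$
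By the definition of the margin, the first two terms sum to at least $\sigma tn'$. Also $5t^2\le\sigma tn'/4$. The right side is thus at least $\sigma tn'/2-\nu N-O(k^2n')$, which is positive for large $C_1$. On the boundary of the ball, the straight-line homotopy from $G$ to the identity therefore avoids 0. By Brouwer's theorem, $G$ has a zero in the ball.

At this zero, $|\Phi_j|\le\Delta'_j$ for all $j$. By Lemma 1, some candidate has $|D_j|\le\Delta_j'+\beta=\max(\Delta_j,\beta)$ for all $j$ and lies within distance $20t/n+k^2/n'$ of $r$. We search the candidates for such a ranking, and resample $T$ if there is none.

*The fast case.* Suppose all $\Delta_j\ge\sigma N$. If $t\le\sigma n'/20$, send the items of $T$ to the top or bottom using independent uniform signs. With probability at least $0.9$, $\|\sum_Tz_u\rho(u)\|_\infty\le\sigma tn'/8$. Then (6) gives
$$|D_j(r'')|\le\Delta_j-\sigma tn'+\nu N+\sigma tn'/4+3t^2+2kn'\le\Delta_j .$$

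If $t>\sigma n'/20$, take a uniformly random ranking. Each $D_j$ has mean 0 and variance at most $2nN$. By Chebyshev's inequality the ranking is feasible with probability at least $1/2$ once $n'\ge8k/\sigma^2$. For smaller $n$, use Theorem 1. For attributes, each trial can be checked in time $O(kn\log n)$. ∎

### B.3 Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Let $r^*$ be optimal, so $K(r_s,r^*)=N\cdot\mathrm{OPT}$. We have $d(r_s,r)=1/2-D_0(r)/(2N)$. By Theorem 3, some member of the list has distance at most $(1+\varepsilon')\mathrm{OPT}$ and violation at most $\varepsilon'\mathrm{OPT}$. The selected member therefore satisfies
$$d(r_s,r)+C\nu(r)/\sigma^2\le(1+\varepsilon)\mathrm{OPT}.$$
Lemma 3 and the triangle inequality finish the proof. ∎

*Corollary 1.* Let $\alpha_0$ be the average of the kernels $\operatorname{sgn}(\pi_i(v)-\pi_i(u))$. The objective is again $1/2-D_0/(2N)$. Some voter has $K(\pi_i,r^*)\le N\cdot\mathrm{OPT}$, so the preceding proof applies to the union of the lists around all voters.

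For one attribute, repair every member $r$ by the swaps of FBS [11], and return the best result. If $D_1\neq0$, some adjacent pair has the sign of $D_1$, since otherwise the attribute would be monotone in the opposite direction. The parity of $D_1$ is the same for all rankings. So while $|D_1|>\Delta_1\ge|D_1(r^*)|$, swapping such a pair lowers $|D_1|$ by 2. At most $|D_1(r)-D_1(r^*)|/2$ swaps are needed. With accuracy $\varepsilon$ in Theorem 3, the list and the repair each add at most $\varepsilon\,\mathrm{OPT}/2$. ∎

## C Proof of Section 7

*Proof of Theorem 5.* An adjacent swap changes both sides of
$$W\,d(r_s,r)=\sum_us(u)\big(r(u)-r_s(u)\big)\tag{7}$$
by the same amount, so (7) holds for every ranking.

Fix an integer $q$. Let $c_j(u)$ count the items with a smaller value of $a_j$ than $u$, and put $\hat a_j(u)=\lfloor qc_j(u)/n\rfloor$. For each $u$, fewer than $n/q$ items have the same $\hat a_j$ and a smaller $a_j$. So the imbalance $\hat D$ of these coarse attributes satisfies $\|\hat D-D\|_\infty\le n^2/q$.

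The coarse values split the items into at most $q^k$ classes. Sorting a class by score within the positions it occupies preserves $\hat D$, and by (7) it does not increase the distance. Hence some interleaving of the sorted classes has distance at most OPT and $|\hat D_j|\le\Delta_j+n^2/q$ for all $j$.

Dynamic programming finds the cheapest such interleaving in time $n^{O(q^k+k)}$. A state records how many items of each class have been placed, together with the coarse imbalance among them. The cost (7) is additive over the placed items.

The result has distance at most OPT and violation at most $2n^2/(qN)\le8/q$. Apply Lemma 3, with $q=\lceil16C/(\varepsilon\sigma^2)\rceil$. The added distance is at most $\varepsilon$ when $n\ge2Ck^2/(\varepsilon\sigma^4)$. Smaller instances are solved by enumeration. ∎

## D Proof of Section 8

*Proof of Theorem 6.* Given rankings $\pi_1,\pi_2,\pi_3$ of $m$ items and an integer $b$, it is NP-complete to decide whether some ranking $\pi$ has $\sum_jK(\pi,\pi_j)\le b$ [16, 19].

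We build one instance for each integer triple with $0\le b_j\le\binom m2$ and $\sum_jb_j\le b$. In a yes-case, one triple equals the distances of a solution $\pi$. In a no-case, every ranking has total distance at least $\sum_jb_j+1$, for every triple. We run the supposed algorithm on each instance with a polynomial time limit and check its output. The gaps below then decide the problem with one-sided error. The free size parameters are large polynomials in $m$, depending on $\eta$.

**The core.** Replace each item by $g$ consecutive clones, ordered identically in all three rankings. Let $M=gm$ and $B_j=g^2b_j$. For a ranking of these $M$ items, let $K_j$ count its disagreements with the cloned $\pi_j$. In a yes-case, the cloned $\pi$ has $K_j=B_j$. In a no-case, averaging over all choices of one clone per item gives
$$K_1+K_2+K_3\ge B_1+B_2+B_3+g^2.\tag{8}$$

In (a)–(c), this *core* occupies the first $M$ positions of $r_s$, and on it $a_j$ decreases along $\pi_j$. Pairs inside the core contribute $2K_j-\binom M2$ to $D_j$. Call the other pairs *outer*, and let $X_j(r)$ be their contribution. Set
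$$\Delta_j=X_j(r_s)+2B_j-\tbinom M2\le N .$$
We will have $\Delta_j\ge N/9\ge\beta$, so $\beta$-feasibility is feasibility. In a yes-case, reordering the core by $\pi$ gives $D_j=\Delta_j$, which is feasible. Every feasible $r$ satisfies
$$2K_j+X_j(r)-X_j(r_s)\le2B_j.\tag{9}$$

**(a)** Let $p=100M$. In $r_s$, order the core by $\pi_3$ and follow it by blocks of $2p$, $p$ and $p$ items. Their attribute vectors are $(0,0)$, $(1,0)$ and $(0,1)$, and all core values exceed 1. Then $X_1(r_s)=p^2-4pM$ and $X_2(r_s)=3p^2-4pM$, so $\Delta_j\ge0.95p^2\ge N/9$.

Every outer pair, taken in the order of $r_s$, has $\alpha_1+\alpha_2\le1$. If a feasible $r$ inverts $i$ outer pairs, then (9) gives $K_1+K_2\le B_1+B_2+i$. In a no-case, (8) now gives
$$K(r_s,r)=K_3+i\ge B_3+g^2 .$$
In a yes-case, $\mathrm{OPT}\le B_3/N$. The gap $g^2/N=\Omega(m^{-2})$ exceeds $n^{-\eta}$ for large $g$.

**(b) and (c)** Let $p\ge2M$ and $n=30p$. Number the items $0,\dots,n-1$ along $r_s$, and put
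$$a_j(u)=n\Big\lfloor\frac{u+jp}{3p}\Big\rfloor-u\qquad(j=1,2,3).$$
Each attribute decreases within blocks of at most $3p$ items and increases between blocks. The core lies in the first block. Permute its values so that they decrease along $\pi_j$, which affects no outer pair. At most $n(3p-1)/2\le N/10$ pairs share a block, so $\Delta_j\ge4N/5$.

An outer pair $u<v$ with $v-u\le p$ is separated by a block boundary of at most one attribute. Inverting it therefore increases $\sum_jX_j$. Inverting any other outer pair decreases this sum by at most 6. By (8) and (9), in a no-case every feasible ranking inverts at least $g^2/3$ pairs with $v-u>p$.

For (b), take $g=1$. If such a pair is inverted, each item between its two ends is inverted with one of them. So $d\ge p/N>1/(15n)$ in a no-case. In a yes-case $\mathrm{OPT}\le m^2/n^2$, so $n^{1-\eta}\mathrm{OPT}\le1/(30n)$ for large $p$.

For (c), take $p=2M$. Let consecutive scores differ by $4^{-n}$ inside the core and by 1 elsewhere, so $1\le W\le n^3$. In a yes-case, $\mathrm{OPT}\le n^34^{-n}$. A pair with $v-u>p$ has score gap at least $p/2$. So in a no-case $d\ge g^2p/(6n^3)=\Omega(m^{-2})$. This exceeds $n^32^{-n}+n^{-\eta}$ for large $g$.

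**(d)** Let $G$ be a large multiple of 4, and put $e_j=2b_j-\binom m2$. The middle of $r_s$ consists of $G$ consecutive copies of the original $m$ items. For each $j\le3$, add $G|e_j|$ *couples* of color $j$. A couple has one item before all the copies and one after them, and the couples are nested like parentheses. Thus $Gm\le n\le3Gm^2$.

Call each copy and each couple a *group*. Fix an order of the groups that agrees with $r_s$ on exactly half of the pairs of copies. All six attributes $a_j^{\pm}$ compare items of different groups by this order. Inside the groups:

- on each copy, $a_j^+$ decreases along $\pi_j$;
- each couple of color $j$ contributes $-\operatorname{sgn}e_j$ to the imbalance of $a_j^+$ in $r_s$, and couples of other colors are tied;
- $a_j^-$ reverses the comparisons of $a_j^+$.

The imbalances have the form $X\pm Y_j$, where $X$ comes from pairs in different groups and $Y_j$ from pairs inside groups.

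In a yes-case, reorder every copy by $\pi$. Then $Y_j=Ge_j-Ge_j=0$. Also $X=0$, because the pairs of copies cancel, and the two items of a couple cancel against every group nested inside it. So the instance is feasible with all $\psi_j=1$, and $\mathrm{OPT}\le G\binom m2/N\le2m/n$.

In a no-case, a ranking that inverts $i$ couples has $\sum_jY_j\ge2G-2i$. If it is $\beta$-feasible, then $|Y_j|\le\beta$ for each $j$, so $i\ge G/2$ for large $G$. Each inverted couple forces $Gm$ inversions with items of the copies. Hence $d\ge G^2m/(2N)\ge1/(9m^3)$, which exceeds $(2m+1)n^{-\eta}$ for large $G$. ∎
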